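\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts}
\def\real{\mathbb{R}}
\def\dist{\mathcal{D}}
\renewcommand{\theenumi}{\roman{enumi}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{An Elementary Proof of the Sensor Bound\\
in Sequential Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fusion center tests $M$ hypotheses sequentially and reads one randomly
selected sensor per step. Srivastava, Plarre, and Bullo modeled its decision
times by linear-fractional functions and showed that, for generic sensors, a
time-optimal policy uses at most $M$ of them. We prove this theorem by one
step of linear elimination: from any policy with more than $M$ sensors, a
sensor can be removed so that all the decision times are multiplied by the
same factor. The factor is at most one, and for generic sensors it is less
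than one. The proof uses no derivatives, no convexity theory, and no case
distinction between performance metrics. We also recover the explicit optimal
policies for two hypotheses, and show that the sharp bound is $M(M-1)$ when
the linear-fractional model is replaced by the exact asymptotic rate.
\end{abstract}

\section{INTRODUCTION}
A reader who follows three newspapers in order to learn about two subjects
has some slack. She can shift her attention among the three so that she
learns just as much about each subject. Either this shift or its reverse
takes no extra time, and she can continue it until one newspaper is no longer
read. The same reasoning applies to a fusion center that divides its
attention among more sensors than there are hypotheses.

In this paper, we turn this observation into a proof of the main result of
Srivastava, Plarre, and Bullo~\cite{SPB}. Their result says that two sensors
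suffice to minimize the conditioned, worst case, or average decision time of
a binary test, and that, for $M$ hypotheses and generic sensors, every policy
that minimizes the average decision time uses at most $M$ sensors. Their
proof treats the metrics separately. For the worst case, it locates the
minimum relative to the set where two decision times agree, and finds the
vertices of that set. For the average, it computes the Jacobian of a sum of
ratios, shows that the Jacobian does not vanish, and descends through the
faces of the simplex.\footnote{Statement numbers and comparisons refer to the
2009 preprint of~\cite{SPB}. The full texts of its journal version and
of~\cite{BKGH} were not consulted.}

The underlying tests are the sequential probability ratio test of
Wald~\cite{Wald} and its multi-hypothesis extension, the MSPRT, of Baum and
Veeravalli~\cite{BV}. Randomized choice of experiments in such tests goes
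back to Chernoff~\cite{Chernoff}. Naghshvar and Javidi~\cite{NJ} determine
the asymptotic cost of adaptive and of non-adaptive selection.

Several later works study sources with unequal costs. Bai et al.~\cite{BKGH}
give algorithms for the binary problem under constraints on sensor usage.
Vershinin et al.~\cite{VCG} maximize expected information per expected cost
by transforming the problem into a linear program. Li et al.~\cite{Li} show
that two sources are asymptotically enough for a binary test, using the fact
that their allocation problem has only two information constraints. This
count of constraints is close in spirit to ours. Their policy, however, is
adaptive and may use a different allocation under each hypothesis, whereas
in~\cite{SPB} one allocation has to serve all hypotheses.

The technique we use is classical. Moving along a linear dependence until a
coefficient vanishes is the step in the usual proofs of Carath\'eodory's
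theorem~\cite{Cara} and of the existence of basic optimal solutions in linear
programming~\cite{Dantzig}. Support bounds of this type appear in
experimental design as early as Elfving~\cite{Elfving}, and the rescaling of
a linear-fractional program is due to Charnes and Cooper~\cite{CC}. We invoke
none of these results. Our point is that the step applies directly to the
decision times, because they share a numerator. This leads to the following
contributions:
\begin{enumerate}
\item We give one short proof of the sensor bound for all three metrics. The
  only algebraic fact it needs is that $M$ homogeneous linear equations in
  $M+1$ unknowns have a nonzero solution.
\item The same proof covers the worst case metric for every $M$, and shows
  that some optimal policy uses at most $M$ sensors even without genericity.
\item We deduce the explicit optimal policies of~\cite{SPB}.
\item We determine the sharp bound for the exact asymptotic rate of the
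  MSPRT, which for $M>2$ can differ from the rate used in~\cite{SPB}.
\end{enumerate}

Section~\ref{sec:setup} states the problem. Section~\ref{sec:number} contains
the whole proof of the main theorem. Section~\ref{sec:selection} derives the
explicit policies, and Section~\ref{sec:msprt} treats the exact rate.
Examples follow in Section~\ref{sec:examples}, and
Section~\ref{sec:conclusions} concludes.

\section{PROBLEM SETUP}\label{sec:setup}
There are $n\ge2$ sensors and $M$ hypotheses $H_0,\dots,H_{M-1}$. The
optimization model of~\cite{SPB} has the following ingredients.
\begin{enumerate}
\item A \emph{policy} is a point $q$ of the probability simplex
  $\Delta_{n-1}\subset\real^n$, whose vertices are $e_1,\dots,e_n$. At each
  step, sensor $s$ is read with probability $q_s$. The policy \emph{uses}
  sensor $s$ if $q_s>0$.
\item The data are a vector of processing times $T\in\real^n_{>0}$ and
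  information vectors $I^0,\dots,I^{M-1}\in\real^n_{>0}$.
\item The decision time conditioned on $H_k$ is
  \begin{equation}\label{eq:g}
    g^k(q)=\frac{q\cdot T}{q\cdot I^k}.
  \end{equation}
\item A policy is \emph{optimal} if it minimizes a cost $J$ over
  $\Delta_{n-1}$. The cost is the conditioned decision time for a fixed $k$,
  the worst case decision time, or the average decision time:
  \begin{equation}\label{eq:costs}
    g^k,\qquad \max_k g^k,\qquad \frac1M\sum_{k=0}^{M-1}g^k.
  \end{equation}
\item The sensors are \emph{generic} if any $M+1$ rows of
  \[
    \Gamma=\begin{bmatrix}T&I^0&\cdots&I^{M-1}\end{bmatrix}
    \in\real^{n\times(M+1)}
  \]
  are linearly independent. Up to the signs of the columns, this is the
  hypothesis of \cite[Lemma~10]{SPB}.
\end{enumerate}

In~\cite{SPB}, equation~\eqref{eq:g} is adopted as an approximation for small
error probabilities, with
\begin{equation}\label{eq:I}
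  I^k_s=\frac1{L_k}\min_{j\ne k}\dist(f^k_s,f^j_s).
\end{equation}
Here $f^k_s$ is the distribution of sensor $s$ under $H_k$, $\dist$ is the
Kullback-Leibler distance, and $L_k>0$ depends on the thresholds of the test
but not on $q$. Our proofs hold for arbitrary positive vectors.
Equation~\eqref{eq:I} plays no role until Section~\ref{sec:msprt}.

\section{OPTIMAL NUMBER OF SENSORS}\label{sec:number}
We hold the $M$ denominators in equation~\eqref{eq:g} fixed and lower their
common numerator. The constraint $\sum_sq_s=1$ can be restored afterwards,
since rescaling a vector does not change the ratios.

\begin{lemma}[Removal of a sensor]\label{lem:remove}
If a policy $q$ uses more than $M$ sensors, then there exist a policy $q'$
that uses fewer sensors and a number $\theta\in{]0,1]}$ such that
\[
  g^k(q')=\theta\,g^k(q)\quad\text{for every }k.
\]
If the sensors are generic, then one can take $\theta<1$.
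\end{lemma}
\begin{IEEEproof}
Pick $M+1$ sensors used by $q$. The $M$ equations
\[
  d\cdot I^0=\dots=d\cdot I^{M-1}=0
\]
have a solution $d\ne0$ that vanishes outside these $M+1$ coordinates.
Replacing $d$ by $-d$ if necessary, assume $d\cdot T\ge0$. For generic
sensors $d\cdot T>0$, since otherwise $d$ would be a linear dependence among
$M+1$ rows of $\Gamma$.

Being nonzero and orthogonal to the positive vector $I^0$, the vector $d$ has
a positive entry. Set
\[
  t=\min\{q_s/d_s \mid d_s>0\}>0,\qquad x=q-td.
\]
Then $x$ is nonnegative, has fewer nonzero entries than $q$, and satisfies
$x\cdot I^k=q\cdot I^k>0$ for every $k$. In particular $x\ne0$, so
$q'=x/\sum_sx_s$ is a policy, and
\[
  \frac{g^k(q')}{g^k(q)}=\frac{x\cdot T}{q\cdot T}
  =1-t\,\frac{d\cdot T}{q\cdot T}.
\]
The right-hand side is the required $\theta$.
\end{IEEEproof}

\begin{theorem}[Sensor bound]\label{thm:main}
For each cost $J$ in equation~\eqref{eq:costs}:
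\begin{enumerate}
\item some optimal policy uses at most $M$ sensors; and
\item if the sensors are generic, then every optimal policy uses at most $M$
  sensors.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The cost is positive and continuous on the compact simplex, so optimal
policies exist. If an optimal $q$ uses more than $M$ sensors, then
Lemma~\ref{lem:remove} gives a policy $q'$ with fewer sensors and
$J(q')=\theta J(q)\le J(q)$. This is a contradiction if $q$ uses the fewest
sensors among optimal policies, which proves~i). It is also a contradiction
if $\theta<1$, which proves~ii).
\end{IEEEproof}

Statement~ii) for the average cost is \cite[Lemma~10]{SPB}, and the case
$M=2$ is the two-sensor result of~\cite{SPB} for all three metrics. The proof
of the main theorem is therefore complete.

\section{OPTIMAL SENSOR SELECTION}\label{sec:selection}
We now identify the optimal sensors, and thereby recover
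\cite[Theorems~1--3]{SPB}. We need one further observation. If $q$ is a
convex combination of policies $p^1,\dots,p^m$, then
\begin{equation}\label{eq:ends}
  g^k(q)\ge\min_i g^k(p^i).
\end{equation}
Indeed, if $c$ is the minimum on the right, then the linear inequality
$p\cdot T\ge c\,(p\cdot I^k)$ holds at each $p^i$, and hence at $q$.

\subsection{Scenario I (Conditioned decision time)}
\begin{corollary}[Best single sensor]\label{cor:one}
The minimum of $g^k$ is $\min_sT_s/I^k_s$. It is attained at $e_s$ for any
minimizing $s$.
\end{corollary}
\begin{IEEEproof}
Apply equation~\eqref{eq:ends} to the vertices $e_1,\dots,e_n$.
\end{IEEEproof}

\subsection{Scenario II (Worst case decision time)}
Let $M=2$ and $v=I^0-I^1$. For each pair of sensors with $v_s\le0<v_r$,
define the policy
\[
  q^{sr}=\frac{v_re_s-v_se_r}{v_r-v_s}.
\]
It satisfies $q^{sr}\cdot v=0$, and substitution in equation~\eqref{eq:g}
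gives
\begin{equation}\label{eq:pair}
  g^0(q^{sr})=g^1(q^{sr})=\frac{v_rT_s-v_sT_r}{I^1_sI^0_r-I^0_sI^1_r}.
\end{equation}

\begin{corollary}[Worst case policy]\label{cor:max}
The minimum of $\max\{g^0,g^1\}$ is the smallest of the numbers
$\max\{T_w/I^0_w,T_w/I^1_w\}$, $w\in\{1,\dots,n\}$, and the numbers in
equation~\eqref{eq:pair}. It is attained at the corresponding $e_w$ or
$q^{sr}$.
\end{corollary}
\begin{IEEEproof}
By Theorem~\ref{thm:main}, some edge of the simplex contains an optimal
policy. The cost equals $g^0$ where $q\cdot v\le0$, and $g^1$ where
$q\cdot v\ge0$. If $q\cdot v$ takes both signs on the edge, cut the edge at
its point $q^{sr}$. On each of the one or two resulting segments the cost is
a single $g^k$, so by equation~\eqref{eq:ends} it is minimized at an
endpoint.
\end{IEEEproof}

\subsection{Scenario III (Average decision time)}
Let $M=2$ and $J=\frac12(g^0+g^1)$. One computation handles both the edges of
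the simplex and the case in which $T$ is a combination of $I^0$ and $I^1$.

\begin{lemma}[Reduction to one variable]\label{lem:u}
Suppose that $T_s=a_0I^0_s+a_1I^1_s$ for all $s$ in a nonempty set $S$, and
restrict $J$ to the policies that use only sensors in $S$. If $a_0,a_1>0$ and
one of these policies solves
\begin{equation}\label{eq:balance}
  q\cdot(\sqrt{a_0}\,I^0-\sqrt{a_1}\,I^1)=0,
\end{equation}
then the minimizers are exactly these solutions, and the minimum is
$\frac12(\sqrt{a_0}+\sqrt{a_1})^2$. In every other case, some $e_s$ with
$s\in S$ is a minimizer.
\end{lemma}
\begin{IEEEproof}
The ratio $u=(q\cdot I^1)/(q\cdot I^0)$ is a weighted mean of the numbers
$I^1_s/I^0_s$, $s\in S$. Its range is thus an interval whose endpoints are
attained at vertices. Moreover,
\[
  2J=a_0+a_1+a_1u+a_0/u.
\]
If $a_0,a_1>0$, this expression decreases strictly up to $u=\sqrt{a_0/a_1}$,
where it equals $(\sqrt{a_0}+\sqrt{a_1})^2$, and increases strictly
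afterwards. Equation~\eqref{eq:balance} says that $u$ takes this value. If
the value is outside the interval, then $J$ is monotone in $u$ on the
interval. Finally, if $a_0$ and $a_1$ are not both positive, then
$a_0a_1\le0$ because $T$ is positive, and $J$ is again monotone in $u$.
\end{IEEEproof}

\begin{corollary}[Average time policy]\label{cor:avg}
For $M=2$ and the average cost:
\begin{enumerate}
\item if $I^0$ and $I^1$ are linearly dependent, then a vertex is optimal;
\item if $T=a_0I^0+a_1I^1$ with $a_0a_1\le0$, then a vertex is optimal, while
  if $a_0,a_1>0$, then every policy that solves equation~\eqref{eq:balance}
  is optimal, even one in the interior of the simplex; and
\item for arbitrary data, an optimal policy is found among the vertices and
  at most one further point on each edge. The edge joining $e_s$ and $e_r$
  contributes a point only if $\delta=I^0_sI^1_r-I^0_rI^1_s\ne0$ and
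  \[
    a_0=\frac{T_sI^1_r-T_rI^1_s}{\delta},\qquad
    a_1=\frac{T_rI^0_s-T_sI^0_r}{\delta}
  \]
  are both positive. The point is the solution of
  equation~\eqref{eq:balance} on that edge, if there is one.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
In case~i), $J$ is a positive multiple of $g^0$, and Corollary~\ref{cor:one}
applies. Statement~ii) is Lemma~\ref{lem:u} with $S=\{1,\dots,n\}$. For~iii),
Theorem~\ref{thm:main} reduces the problem to the edges. If $\delta=0$,
apply~i) to the sensors $s$ and $r$ alone. Otherwise, the displayed $a_0,a_1$
satisfy the hypothesis of Lemma~\ref{lem:u} with $S=\{s,r\}$, by Cramer's
rule. Since $\delta\ne0$, equation~\eqref{eq:balance} cannot hold on the
whole edge, so it has at most one solution there.
\end{IEEEproof}

Without genericity, statements that place the optimum at a vertex or on an
edge, here and in~\cite{SPB}, must be read as existence statements. If
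several rows of $\Gamma$ are proportional, then all mixtures of those sensors
have the same decision times.

\section{MSPRT WITH THE EXACT RATE}\label{sec:msprt}
Equation~\eqref{eq:I} selects the closest alternative to $H_k$ separately for
each sensor. Under a fixed policy, however, the pairs (sensor, measurement)
are independent with common law $q_sf^k_s(y)$. The rate that governs the
MSPRT~\cite{BV} is therefore $\min_{j\ne k}\sum_sq_s\dist(f^k_s,f^j_s)$, with
the minimum outside the sum. This is also the rate in \cite[Theorem~2]{NJ}
and \cite[Theorem~1]{VCG}. Assume that all the distances
$\dist(f^k_s,f^j_s)$, $j\ne k$, are positive and finite, and define the
corresponding decision times by
\[
  h^k(q)=\max_{j\ne k}\frac{q\cdot T}{q\cdot I^{kj}},\qquad
  I^{kj}_s=\frac{\dist(f^k_s,f^j_s)}{L_k}.
\]
We have $h^k=g^k$ if $M=2$, or if all sensors share a closest alternative to
$H_k$. In general only $h^k\le g^k$ holds, and the bound changes.

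\begin{theorem}[Sensor bound for the exact rate]\label{thm:exact}
Replace $g^k$ by $h^k$ in equation~\eqref{eq:costs}, and let $m=M(M-1)$.
\begin{enumerate}
\item Some optimal policy uses at most $m$ sensors. Every optimal policy
  does so if any $m+1$ rows of the matrix with columns $T$ and $I^{kj}$,
  $j\ne k$, are linearly independent.
\item For every $M\ge2$, there is an instance in which every optimal policy
  for the worst case or the average cost uses $m$ sensors.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:remove} with the $m$ vectors $I^{kj}$ as information
vectors. All $m$ ratios, and hence all $h^k$, are multiplied by $\theta$. The
proof of Theorem~\ref{thm:main} then gives~i).

For~ii), let all $T_s$ and $L_k$ equal one; another common value of $L_k$
only rescales the cost. Take one binary sensor for each ordered pair $(a,b)$
of distinct hypotheses. It reports a one with probability $\varepsilon$ under
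$H_a$, with probability $\exp(-1/\varepsilon)$ under $H_b$, and with
probability $(l+1)\varepsilon^2$ under any other $H_l$. Let $p$ and $p'$ be
its probabilities under $H_k$ and $H_j$. As $\varepsilon\to0^+$, both tend to
zero, so
\[
  I^{kj}_{(a,b)}=p\log(1/p')+o(1).
\]
The first term equals one if $(k,j)=(a,b)$. It is
$O(\varepsilon\log(1/\varepsilon))$ if $k=a$ and $j\ne b$. It is
$O(\varepsilon)$ if $k\ne a$, since then $p=O(\varepsilon^2)$ and
$\log(1/p')\le1/\varepsilon$. Hence $I^{kj}\to e_{(k,j)}$, and the cost of
the uniform policy tends to $m$. On the other hand, every policy that omits
sensor $(k,j)$ satisfies
\[
  h^k(q)\ge\Big(\max_{s\ne(k,j)}I^{kj}_s\Big)^{-1}\to\infty.
\]
For small $\varepsilon$, an optimal policy therefore uses all $m$ sensors.
\end{IEEEproof}

\section{NUMERICAL EXAMPLES}\label{sec:examples}
We first carry out one removal step for $M=2$ and the sensors in
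Table~\ref{tab:data}. They are generic, since $\det\Gamma=3$.

\begin{table}[ht]
\caption{Data and one removal step}\label{tab:data}
\centering
\begin{tabular}{c|c|c|c|c|c|c}
Sensor & $T$ & $I^0$ & $I^1$ & $q$ & $d$ & $q'$\\ \hline
1 & 1 & 4 & 1 & $1/3$ & $-2$ & $1/2$\\ \hline
2 & 1 & 1 & 4 & $1/3$ & $-2$ & $1/2$\\ \hline
3 & 1 & 2 & 2 & $1/3$ & $5$ & $0$
\end{tabular}
\end{table}

Here $d\cdot T=1$, $t=1/15$, and $\theta=14/15$. Both decision times drop
from $3/7$ to $2/5$.

Genericity cannot be dropped from Theorem~\ref{thm:main}~ii). If $T_3$ is
changed to $4/5$, then $T=(I^0+I^1)/5$. By Corollary~\ref{cor:avg}, every
policy with $q_1=q_2$ minimizes the average cost, including the uniform one.

The bound $M$ cannot be lowered for the worst case or the average cost. Take
$n=M$, $T=(1,\dots,1)$, and $I^k=T+e_{k+1}$, so that $g^k(q)=1/(1+q_{k+1})$.
By the inequality between the arithmetic and harmonic means, both costs are
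at least $M/(M+1)$, with equality exactly at the uniform policy.

Finally, the proviso that equation~\eqref{eq:balance} has a solution on the
edge, which is absent from \cite[Lemma~11]{SPB}, is needed. For $T=(1,1)$,
$I^0=(4,1)$, and $I^1=(3,4)$, each hypothesis favors a different sensor. Yet
$g^0+g^1=1/(4-3q_2)+1/(3+q_2)$ is increasing in $q_2\in[0,1]$, so the optimum
is $e_1$.

\section{CONCLUSIONS}\label{sec:conclusions}
The sensor bound of~\cite{SPB} follows from a count of equations. A policy
with more than $M$ sensors can be changed without altering any of the $M$
denominators of the decision times, and one of the two directions of change
does not increase their common numerator. The same count gives the sharp
bound $M(M-1)$ for the exact asymptotic rate.

Since Lemma~\ref{lem:remove} does not mention the cost,
Theorem~\ref{thm:main} holds for any continuous function of the decision
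times that decreases strictly when all of them do, such as an average
weighted by prior probabilities. Like the results of~\cite{SPB}, all these
statements concern stationary policies and first-order decision times. We
make no claim about exact optimality at fixed error probabilities.

\end{document}
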